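# Primes from Noise: Local Plasticity Builds Asymmetric Hopfield Networks of Superpolynomial Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Khina, Mallmann-Trenn and Natale showed that a Hopfield network wired as rings of blocks has superpolynomially many noise-robust limit cycles of superpolynomial period. They left open whether a local learning rule can form this wiring from unstructured connectivity. We give such a rule, whose only input is noise. In polynomial time it arranges almost all of $n$ neurons into rings whose lengths are, up to negligible exceptions, the consecutive primes. It can do so while every neuron is flipped with probability $\frac12-o(1)$ at every step. We also prove a matching converse. Among networks with $0/1$ weights in which every neuron has an input, those stable under Hebbian plasticity are exactly the block-cyclic ones. At retrieval noise $p$ they have at most $2^{(I+o(1))n/\log n}$ robust limit cycles, of period at most $\exp((1+o(1))\sqrt{In})$, where $I=-\frac12\log(4p(1-p))$. The rule attains both bounds at once.

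## 1 Introduction

An associative memory needs a dynamics that retrieves and a rule that learns. For static patterns, the Hopfield network supplies both [Hopfield, 1982]. For sequences, the temporally asymmetric Hebb rule strengthens a synapse when its source predicts its target, and so imprints sequences that are shown to the network [Amari, 1972].

Kumar et al. [2026] found that a simple wiring supports far more sequences than could be shown in polynomial time. Neurons are grouped into blocks, each block excites the next, and the blocks close into rings of different lengths. With blocks of size about $(\log n)^2$, this gives $\exp(\Omega(n/(\log n)^2))$ robust limit cycles of period $\exp(\Omega(\sqrt n/\log n))$. Their wiring is prescribed, and they name the lack of a local rule that forms it as the first limitation of their work.

The difficulty is that the target is global. Unlabelled neurons must agree on a partition into blocks, and chains of roughly $\sqrt n$ blocks must close up. The ring lengths, which no neuron sees, must then have a large least common multiple. This leads to the following question.

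> *Can local plasticity, with no teacher and no structured input, build a robust sequence memory of superpolynomial capacity, and what is the largest capacity that Hebbian plasticity can sustain?*

We answer both parts for excitatory networks with binary synapses.

**Informal Theorem** (Theorems 1 and 2). *A local rule driven only by noise turns $n$ neurons, in $O(n^4)$ time steps, into a block-cyclic network with a chosen block size $d$. With $N=n/d$, this network has $2^{(1-o(1))N}$ robust limit-cycle attractors of period $\exp((1+o(1))\sqrt{N\log N})$. At every fixed retrieval noise, a suitable $d$ makes both exponents optimal among all Hebb-stable networks, including their leading constants.*

Our contributions are as follows.

- **The architecture can be learned.** For $d\sim(\log n)^2$, both learning and retrieval tolerate flip probability $\frac12-O(1/\sqrt{\log n})$. The period is $\exp((1+o(1))\sqrt{n/\log n})$. This exceeds the bound in the main theorem of Kumar et al., and has the order they obtain by choosing coprime lengths by hand.
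- **Decorrelation selects primes.** The signals carried by rings of lengths $\ell$ and $\ell'$ have mean squared covariance $(\gcd(\ell,\ell')-1)/(\ell\ell')$. Rejecting new neurons that covary with old ones therefore acts as a sieve.
- **The architecture is forced.** Block-cyclic networks are exactly the fixed points of the Hebb rule applied to a network's own activity.
- **The architecture regrows.** After any deletion of synapses, the same rule restores the capacity (Theorem 3).

## 2 Related Work

A chain of blocks is known in neuroscience as a synfire chain [Abeles, 1991], and its formation has been studied extensively by simulation. Jun and Jin [2007] grow a chain from externally driven neurons, using a cap on the number of strong synapses. Fiete et al. [2010] combine Hebbian plasticity with competition and obtain permutation matrices, and wider chains when the input is correlated in groups.

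The closest mechanism is that of Ravid Tannenbaum and Burak [2016]. Using a motif expansion and simulations, they show that correlations due to shared inputs can create wide chains without structured input. Our Hebbian step exploits the same effect. To our knowledge, none of these works proves convergence as $n$ grows or bounds the capacity of the outcome.

Other results assume external structure. Hillar and Tran [2018] learn superpolynomially many fixed points from structured examples. Chaudhuri and Fiete [2017] learn exponentially many on a prescribed two-layer architecture. Dabagia et al. [2024] prove that presented sequences can be memorized, and Fournier et al. [2026] study limit cycles learned from a periodic drive.

Several ingredients come from elsewhere. Anti-Hebbian decorrelation appears in Földiák [1990]. Merging vertices with a common predecessor is the folding operation of Stallings [1983]. The idea that avoiding resonance selects prime periods appears in models of periodical cicadas [Goles et al., 2001]. Once the rings exist, we count their cycles and prove retrieval as Kumar et al. do.

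## 3 Setup: Noisy Networks and Hebbian Plasticity

A network has weights $w_{ij}\in\{0,1\}$, and $\mathrm{In}(i)=\{j:w_{ij}=1\}$ is the input set of neuron $i$. The state $x(t)\in\{-1,+1\}^n$ evolves synchronously:

$$x_i(t+1)=\xi_i(t+1)\,\operatorname{sign}\Big(\sum_j w_{ij}x_j(t)\Big).$$

The $\xi_i(t)$ are independent signs, equal to $-1$ with probability $p_0<\frac12$. We call $p_0$ the *learning noise* and put $\theta=1-2p_0$. Ties are broken by independent fair coins. The learned networks have odd in-degree and no self-connections, so without noise they follow exactly the dynamics of Kumar et al.

**Definition 1** (Limit cycles and robustness). A *limit cycle* is a periodic orbit of the noiseless dynamics on which no tie occurs. It is an *attractor* if some state outside it leads into it. It is *$p$-robust* if, after each neuron of any one of its states is flipped independently with probability $p$, the noiseless dynamics rejoins the unperturbed trajectory with probability at least $\frac12$.

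**Definition 2** (Block-cyclic network). A *ring* of length $\ell$ consists of disjoint nonempty *blocks* $S_a$, $a\in\mathbb Z/\ell$, with $\mathrm{In}(i)=S_{a-1}$ for all $i\in S_a$. It has *width* $d$ if all its blocks have size $d$. A network is *block-cyclic* if it is a disjoint union of rings.

Plasticity is driven by *bursts*, which are independent runs of the noisy dynamics from uniformly random states.

**Definition 3** (Synaptic statistics). In a burst of two steps, the *Hebbian signal* of the pair $(i,j)$ is

$$x_i(1)x_j(0)+x_i(2)x_j(1).$$

Its expectation is denoted $c_{ij}$. A *Hebbian round* averages this signal over $n^2$ bursts. For $i\ne j$ it then sets $w_{ij}=1$ if the average is at least $n^{-2/3}$, and $w_{ij}=0$ otherwise.

In a burst of $n^2$ steps, the *covariance* of the pair is $v_{ij}=\langle x_ix_j\rangle-\langle x_i\rangle\langle x_j\rangle$, where $\langle\cdot\rangle$ averages over $1\le t\le n^2$.

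Logarithms are natural. Put $I(p)=-\frac12\log(4p(1-p))$, so that $I(p)\ge(1-2p)^2/2$. By Chernoff's bound, noise $p$ flips at least half of $d$ neurons with probability at most $e^{-dI(p)}$. Our standing assumptions and notation are

$$d\text{ odd},\qquad d=\Omega(\log n),\qquad d\le n^{1/20},\qquad d\,I(p_0)\ge 8\log n, \tag{1}$$

$$N=n/d,\qquad m=\sqrt{N\log N}=O(\sqrt n).$$

The noise condition holds whenever $p_0\le\frac12-2\sqrt{(\log n)/d}$. It implies $\theta^2\ge n^{-1/20}$ for large $n$, since $I(p_0)\le\theta^2$ when $\theta^2\le\frac12$.

## 4 Analytical Tools

The three lemmas below are proved in Appendices A and B.

### 4.1 Primes and Least Common Multiples

The letter $q$ always denotes a prime. We use the classical estimates

$$\sum_{q\le x}1\sim\frac{x}{\log x},\quad \sum_{q\le x}\log q\sim x,\quad \sum_{q\le x}q\sim\frac{x^2}{2\log x},\quad \sum_{q\le x}\frac1q\sim\log\log x .$$

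In particular, for fixed $\alpha>0$,

$$\sum_{q\le\alpha m}q\sim\alpha^2N. \tag{2}$$

Landau [1903] proved that the largest least common multiple of positive integers with sum at most $x$ is $\exp((1+o(1))\sqrt{x\log x})$.

### 4.2 Cycles of Random Maps

Let $f$ be a partial map on a finite set, with no fixed point. Each component of its graph either contains exactly one cycle or is a tree with a *root* at which $f$ is undefined.

Label a cycle $z_a$, $a\in\mathbb Z/\ell$, so that $f(z_a)=z_{a-1}$. A point $i$ with $f^t(i)=z_a$ has *phase* $a+t \bmod \ell$, and this does not depend on $t$. The cycle is *wide* if each of its $\ell$ phases contains at least $d$ points.

**Lemma 1.** *On $M\ge2$ points, choose the values $f(i)$ independently: undefined with probability $\varepsilon$, and otherwise uniform among the other $M-1$ points.*

*(a) The expected number of ordered $k$-tuples of distinct cycles with lengths $\ell_1,\dots,\ell_k$ is at most $2\prod_i e^{-\varepsilon\ell_i}/\ell_i$.*

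*(b) Fix $\delta>0$. If $\delta n\le M\le n$, $\varepsilon\le n^{-0.47}$ and $n^{0.46}\le\ell\le m$, then $f$ has a wide cycle of length $\ell$ with probability $\Omega(e^{-\varepsilon\ell}/\ell)$, uniformly in $M,\varepsilon,\ell$.*

### 4.3 What Synapses Can Measure

**Lemma 2** (Folding). *Let $f$ be a partial map without fixed points on at most $n$ neurons. Give each neuron $i$ the single input $f(i)$, or no input if $f(i)$ is undefined. Suppose $\theta^2\ge n^{-1/20}$. With probability $1-n^{-\omega(1)}$, after $n$ Hebbian rounds:*

- *each component with a cycle is a ring whose blocks are its phases;*
- *each tree is an open chain, in which every level is the input set of the next and the root has no input.*

**Lemma 3** (Resonance). *Assume (1). Consider a network made of isolated neurons and rings of width $d$ and length at most $n^{0.51}$. Run $n$ bursts of $n^2$ steps. With probability $1-O(n^{-4})$, all pairs $i,j$ in different rings, of lengths $\ell$ and $\ell'$, satisfy*

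$$|v_{ij}|\ge n^{-2/3}\text{ in some burst}\iff\gcd(\ell,\ell')>1 .$$

## 5 Self-Organization of Superpolynomial Capacity

Each neuron is either *free* or *mature*. It also has a fixed *strength*, used only to settle competition. The strengths are arbitrary distinct numbers, for example independent uniform ones.

**Definition 4** (The learning rule). In each epoch $\tau=1,\dots,n$, the following steps take place.

1. **Growth.** Each free neuron drops its inputs. With probability $1-\varepsilon_\tau$, where $\varepsilon_\tau=\tau^{-1/2}$, it then takes one input from a uniformly random other free neuron, if there is one.
2. **Hebbian plasticity.** The weights between free neurons undergo $n$ Hebbian rounds.
3. **Competition.** A neuron with more than $d$ inputs keeps those from the $d$ strongest sources. Then, $n$ times over, every neuron with fewer than $d$ inputs or with no output loses all its synapses and is free.
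4. **Anti-Hebbian veto.** Call a free neuron that still has synapses a *candidate*. The network runs $n$ bursts of $n^2$ steps. A candidate $i$ loses all its synapses if $|v_{ij}|\ge n^{-2/3}$ in some burst for some mature $j$. The other candidates then become mature.

The *learned network* consists of the neurons that are mature at the end. The remaining neurons have no synapses.

The rule takes $O(n^4)$ time steps. A potential synapse uses only the two neurons it joins, and a neuron uses only its own potential synapses. The timing of the steps and bursts is the only global signal. No neuron is told its block, its ring or a ring length.

**Theorem 1.** *Assume (1), and start from arbitrary weights with all neurons free. With probability $1-o(1)$, the learned network is block-cyclic of width $d$ and has the following properties.*

1. **(Prime ring lengths)** *All but a fraction $o(1)$ of the primes up to $\sqrt{N\log N}$ occur as ring lengths. One ring for each of these primes accounts for all but $o(n)$ of the $n$ neurons.*
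2. **(Number and period of limit cycles)** *There are $2^{(1-o(1))N}$ limit-cycle attractors, each of period*
$$\exp\big((1+o(1))\sqrt{N\log N}\big).$$
3. **(Noise robustness)** *If $p<\frac12$ and $d\,I(p)\ge\log n$, every limit cycle is $p$-robust. Recovery takes one step with probability at least $1-1/d$.*

Item 3 includes the range $p\le\frac12-\sqrt{(\log n)/d}$ of Kumar et al.

*Proof Sketch.* Growth draws a random map on the free neurons. Hebbian plasticity winds each component around its cycle, and competition trims the wide cycles to rings of width $d$. The veto keeps a ring exactly when its length is coprime to all mature lengths.

Length $\ell$ is proposed at a rate of about $e^{-\ell/\sqrt\tau}/\ell$. By epoch $\tau$, lengths somewhat below $\frac12\sqrt\tau\log\tau$ have been proposed many times, and lengths somewhat above it hardly ever. Few composite lengths survive the veto, because each uses up a small prime. The primes are therefore acquired in nearly increasing order, until by (2) the neurons run out near $m$. The full proof is in Appendix C. ∎

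## 6 Stability, Optimality and Biological Plausibility

We now ask which networks the Hebb rule can sustain, however they were built. Let $\mathcal H(W)$ be the network whose $(i,j)$ weight is $1$ exactly when $c_{ij}>0$. This is a Hebbian round with exact averages and threshold zero, and here we allow $i=j$. Lemma 4 in Appendix B shows that $\mathcal H$ is the same map for every $p_0\in(0,\frac12)$.

Call $W$ *Hebb-stable* if every neuron has an input and $\mathcal H(W)=W$.

**Theorem 2.**

1. **(Classification)** *A network is Hebb-stable if and only if it is block-cyclic. From any network in which every neuron has an input, iterating $\mathcal H$ leads to a block-cyclic network.*
2. **(Upper bound)** *Fix $p\in(0,\frac12)$ and write $I=I(p)$. A Hebb-stable network with at most $n$ neurons has at most $2^{(I+o(1))n/\log n}$ limit cycles that are $p$-robust. Each has period at most $\exp((1+o(1))\sqrt{In})$.*
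3. **(Attainment)** *Let $d$ be the least odd integer with $dI\ge\log n$, and let $I(p_0)\ge8I$. With probability $1-o(1)$, the learned network is Hebb-stable and attains both bounds with one family of cycles.*

**Remark.** Item 1 explains why growth is sparse. If a connected network has directed cycles of lengths $2$ and $3$, as a dense random one does, then $\mathcal H$ collapses it to a single block.

Superpolynomial number and period already arise without competition or veto.

**Corollary 1** (The Hebb rule alone). *Fix $p_0<\frac12$. Give each neuron one input from a uniformly random other neuron, and apply $n$ Hebbian rounds. With probability $1-o(1)$, the result is block-cyclic and has at least $2^{n^{1/2-o(1)}}$ limit cycles of period $\exp((\frac18+o(1))\log^2 n)$.*

Finally, the full rule repairs damage.

**Theorem 3** (Regrowth). *After the run in Theorem 1, let an adversary delete any set of synapses. Run epochs $1,\dots,n$ again on the $n$ neurons, starting from the damaged state. With probability $1-o(1)$, all conclusions of Theorem 1 hold again.*

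*Proof Sketch.* Competition dissolves the damaged rings, and the sieve refills the missing primes. Appendix C proves this together with Theorem 1. ∎

## 7 Conclusion

Block-cyclic wiring is what the Hebb rule makes of a network's own noise. With sparse growth, competition and decorrelation added, local plasticity finds an asymptotically best such wiring in polynomial time.

**Limitations.** The rule uses globally timed steps, random restarts and polynomially long averages, whose exponents we have not optimized. It replaces the initial weights by sparse random ones. The upper bound concerns Hebb-stable networks with $0/1$ weights, not all Hopfield networks. Neurons update synchronously throughout, and the results are asymptotic.

## Appendix A. Cycles of Random Maps

### Proof of Lemma 1

**Part (a).** Put $s=\sum_i\ell_i$ and $(M)_s=M(M-1)\cdots(M-s+1)$. There are $(M)_s/\prod_i\ell_i$ tuples of disjoint cycles with the given lengths. The expectation is therefore

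$$\frac{(M)_s}{(M-1)^s}\prod_i\frac{(1-\varepsilon)^{\ell_i}}{\ell_i}. \tag{3}$$

The first factor is at most $M/(M-1)\le2$.

**Part (b).** Condition on the presence of a particular cycle $(z_a)$ of length $\ell$. We first show that it is wide with probability $1-o(1)$.

**Step 1: Exploring the component.** Let $A_0$ be the cycle. Let $U_t$ be the complement of $A_0\cup\dots\cup A_t$, and let $A_{t+1}=\{i\in U_t:f(i)\in A_t\}$. At stage $t$ we know $A_0,\dots,A_t$ and the values of $f$ on them.

Given this history, the values of $f$ on $U_t$ are independent and conditioned to avoid $A_0\cup\dots\cup A_{t-1}$. If $A_t\neq\emptyset$, each equals a given point of $A_t$ with probability

$$\rho_t=\Big(|A_t|+|U_t|-1+\frac{\varepsilon(M-1)}{1-\varepsilon}\Big)^{-1}.$$

Since $\rho_t|U_t|\le1$, the sequence $|A_t|$ is a nonnegative supermartingale. Let $T$ be the first $t$ with $|A_t|>n^{0.52}$. The maximal inequality gives $\Pr[T<\infty]\le\ell/n^{0.52}=o(1)$.

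Put $D=\lfloor n^{0.45}\rfloor<\ell$. For $t<\min(T,D)$ we have $|U_t|\ge M-n^{0.97}\ge M/2$. For such $t$ with $A_t\ne\emptyset$, and for large $n$,

$$1-\rho_t|U_t|\le\frac{|A_t|+2\varepsilon M}{|U_t|}\le\eta:=5n^{-0.47}. \tag{4}$$

**Step 2: One phase is rarely small.** Fix a phase $b$. Give $z_{b-r}$ the *rank* $r$, for $0\le r\le D$. If $i\notin A_0$ and $f(i)$ has rank $r\ge1$, give $i$ the rank $r-1$. Every point of rank $0$ has phase $b$.

Put $u_r=\frac{3}{2(r+d)}$. For $1\le r\le D$ and $s=r+d$, we have $s\ge10$ and $\eta\le1/(6s)$ when $n$ is large. Using $1-e^{-y}\ge y-y^2/2$,

$$1-e^{-(1-\eta)u_{r-1}}\ \ge\ u_{r-1}\Big(1-\eta-\frac{3}{4(s-1)}\Big)\ \ge\ u_{r-1}\Big(1-\frac1s\Big)=u_r. \tag{5}$$

Let $Y_t$ be the product of $1-u_{\operatorname{rank}(v)}$ over the ranked points $v$ of $A_t$ and the rank-$0$ points of $A_0\cup\dots\cup A_{t-1}$. Let $R_t$ be the set of points of positive rank in $A_t$. For $t<\min(T,D)$, the factor that $A_{t+1}$ contributes to $Y_{t+1}$ has conditional mean

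$$\Big(1-\rho_t\sum_{v\in R_t}u_{\operatorname{rank}(v)-1}\Big)^{|U_t|}\le\prod_{v\in R_t}e^{-(1-\eta)u_{\operatorname{rank}(v)-1}}\le\prod_{v\in R_t}\big(1-u_{\operatorname{rank}(v)}\big),$$

by (4) and (5). So $Y_t$, stopped at $\min(T,D)$, is a supermartingale. It starts from

$$Y_0\le\exp\Big(-\sum_{r=0}^Du_r\Big)\le(d/D)^{3/2}=O(n^{-0.6}).$$

All ranked points of $A_D$ have rank $0$. Hence, if $T=\infty$ and phase $b$ has fewer than $d$ points, then $Y_D\ge(1-u_0)^d\ge e^{-2}$. By Markov's inequality this has probability $O(n^{-0.6})$. A union bound over the $\ell=O(\sqrt n)$ phases shows that the cycle is wide with probability $1-o(1)$.

**Step 3: Existence.** Remove the conditioning, and let $X$ count the wide cycles of length $\ell$. In (3) we have $(M)_\ell/(M-1)^\ell\ge e^{-\ell^2/M}=\Omega(1)$. Also $(1-\varepsilon)^\ell\ge e^{-\varepsilon\ell-\varepsilon^2\ell}$, with $\varepsilon^2\ell=o(1)$. Thus $\mathbb EX=\Omega(e^{-\varepsilon\ell}/\ell)$.

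By (a), $\mathbb E[X(X-1)]\le2(e^{-\varepsilon\ell}/\ell)^2=o(\mathbb EX)$. The claim follows from $\Pr[X\ge1]\ge\mathbb EX-\frac12\mathbb E[X(X-1)]$. ∎

## Appendix B. Correlations of Spontaneous Activity

We use the FKG inequality for product measures: increasing functions of independent variables have nonnegative covariance.

**Lemma 4.** *In any network, both terms of the Hebbian signal have nonnegative mean. Consider the condition*

$$j\in\mathrm{In}(i),\quad\text{or}\quad\mathrm{In}(j)\cap\mathrm{In}(j')\ne\emptyset\ \text{ for some }j'\in\mathrm{In}(i). \tag{6}$$

*If (6) fails, then $c_{ij}=0$. If (6) holds and $0<p_0<\frac12$, then $c_{ij}>0$.*

*Proof.* Realize the noise by replacing each update with a fresh fair sign, with probability $2p_0$. Condition on which updates are replaced. Each $x_i(t)$ is then an odd increasing function of independent fair signs, namely the initial state, the fresh signs and the tie coins. So all means are zero and all correlations are nonnegative.

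If (6) fails, the two factors in each term depend on disjoint sets of signs, and $c_{ij}=0$.

For strict positivity, suppose that odd increasing functions $F$ and $G$ both depend on a sign $y$. Conditioning on $y$ and applying FKG gives $\mathbb E[FG]\ge\mathbb E[Fy]\,\mathbb E[Gy]>0$. Every replacement pattern has positive probability, so it suffices to find one pattern with such a shared sign.

If $j\in\mathrm{In}(i)$, use no replacements. Then $x_i(1)$ depends on $x_j(0)$. Otherwise take $j'$ as in (6) and $a\in\mathrm{In}(j)\cap\mathrm{In}(j')$. Replace all updates except those producing $x_j(1)$, $x_{j'}(1)$ and $x_i(2)$. Then $x_i(2)$ and $x_j(1)$ both depend on $x_a(0)$. ∎

### Proof of Lemma 2

Write $j\sim_kj'$ if $f^s(j)$ and $f^s(j')$ are defined and equal for some $0\le s\le k$. This is an equivalence relation in which each root is alone in its class. Let $W_k$ be the network in which $\mathrm{In}(i)$ is the $\sim_k$-class of $f(i)$, and is empty if $i$ is a root. The initial network is $W_0$.

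We claim that in $W_k$,

$$c_{ij}\ge\theta^3/2\ \text{ if } j\sim_{k+1}f(i),\qquad c_{ij}=0\ \text{ otherwise}. \tag{7}$$

If $i$ is a root, Lemma 4 gives $c_{ij}=0$ for all $j$. If $f(i)$ is a root, then $c_{i,f(i)}=2\theta$, and Lemma 4 gives zero for all other $j$.

In the remaining case, let $K$ be the $\sim_{k+1}$-class of $f(i)$, and let $B=\mathrm{In}(i)\subseteq K$. All neurons of $K$ have the same nonempty input set $A$, the $\sim_k$-class of $f^2(i)$. Every neuron outside $K$ has an input set disjoint from $A$. So $c_{ij}=0$ for $j\notin K$.

Let $\sigma=\operatorname{sgn}\sum_{a\in A}x_a(0)\in\{-1,0,1\}$. Then $\Pr[\sigma\ne0]\ge\frac12$. Given $\sigma$, the variables $x_j(1)$, $j\in K$, are independent with mean $\theta\sigma$. Also

$$\mathbb E[x_i(2)\mid x(0),x(1)]=\theta\operatorname{sgn}\sum_{b\in B}x_b(1).$$

The majority of independent signs of mean $\theta$, with ties counted as zero, has mean at least $\theta$. Hence for $j\in K$, FKG gives

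$$\mathbb E[x_i(2)x_j(1)\mid\sigma]\ \ge\ \theta\,\mathbb E\Big[\operatorname{sgn}\sum_{b\in B}x_b(1)\,\Big|\,\sigma\Big]\,\theta\sigma\ \ge\ \theta^3\sigma^2 .$$

The other term of $c_{ij}$ is nonnegative, so (7) follows.

By Hoeffding's inequality, an average over $n^2$ bursts deviates from $c_{ij}$ by $n^{-2/3}$ or more with probability at most $2e^{-n^{2/3}/8}$. For large $n$ we have $\theta^3/2\ge2n^{-2/3}$. No self-connection is called for, since $i$ and $f(i)$ differ in phase or in level. So a round turns $W_k$ into $W_{k+1}$, except with probability $n^{-\omega(1)}$.

Finally, the classes of $\sim_n$ are the phases of the cyclic components and the levels of the trees. ∎

### Proof of Lemma 3

Let $\mathcal G$ be the event that the noise never flips half or more of any block, at any step of any burst. By (1), $\Pr[\mathcal G^c]\le n\cdot n^2\cdot n\cdot n^{-8}=n^{-4}$.

Fix a burst and two rings of lengths $\ell,\ell'$. Let $s(u)$ and $s'(u')$ be the majority signs of their blocks at time $0$. Since $d$ is odd, these are independent fair signs. Let $i$ lie in block $a$ of the first ring and $j$ in block $b$ of the second. On $\mathcal G$, for $t\ge1$,

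$$x_i(t)=\xi_i(t)\,s(a-t),\qquad x_j(t)=\xi_j(t)\,s'(b-t).$$

It therefore suffices to analyze the right-hand sides, without conditioning on $\mathcal G$.

Put $g=\gcd(\ell,\ell')$. Over a period of $\ell\ell'/g$ steps, the pair $(a-t,b-t)$ visits each $(u,u')$ with $u-u'\equiv a-b\pmod g$ exactly once. The covariance of the noiseless signals over a period is thus

$$\Gamma=\frac1{\ell\ell'}\sum_{u,u'}\big(g\,\mathbf 1[u-u'\equiv a-b \bmod g]-1\big)\,s(u)\,s'(u').$$

The products $s(u)s'(u')$ are orthonormal, so

$$\mathbb E\Gamma^2=\frac{1}{\ell\ell'}\Big(\frac{(g-1)^2}{g}+\frac{g-1}{g}\Big)=\frac{g-1}{\ell\ell'}.$$

Given $s$ and $s'$, Hoeffding's inequality puts each of the three time averages in $v_{ij}$ within $n^{-0.9}$ of its mean, except with probability $n^{-\omega(1)}$. The incomplete last period contributes $O(\ell\ell'/n^2)=O(n^{-0.98})$. Hence

$$v_{ij}=\theta^2\Gamma+O(n^{-0.9}).$$

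If $g=1$, then $\Gamma=0$, and $|v_{ij}|<n^{-2/3}$.

If $g>1$, then $\mathbb E\Gamma^2\ge n^{-1.02}$. Bonami's inequality for polynomials of degree two in fair signs gives $\mathbb E\Gamma^4\le81(\mathbb E\Gamma^2)^2$ [O'Donnell, 2014, Section 9.1]. By the Paley–Zygmund inequality, $|\Gamma|\ge\frac12n^{-0.51}$ with probability at least $1/144$. In that case $\theta^2|\Gamma|\ge\frac12n^{-0.56}$, so $|v_{ij}|\ge n^{-2/3}$. This happens in at least one burst, except with probability $(143/144)^n$.

A union bound over pairs and bursts completes the proof. ∎

## Appendix C. Proof of Main Results

### C.1 Proof of Theorems 1 and 3

For a collection of rings, let $Q$ be the set of primes $q\le m$ that occur as lengths, and let $L$ be the total length. Define

$$\mathrm{Extra}=L-\sum_{q\in Q}q,\qquad \mathrm{Miss}=\sum_{q\le m,\ q\notin Q}q .$$

By (2),

$$\mathrm{Miss}=N-L+\mathrm{Extra}+o(N). \tag{8}$$

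We apply these quantities to the intact mature rings.

We prove the conclusions of Theorem 1 from any initial state with the following three properties.

- The mature neurons form rings of width $d$ and length in $[2,n^{0.51}]$, possibly with some synapses deleted.
- No synapse joins a mature neuron and a free neuron.
- The intact rings have $\mathrm{Extra}=o(N)$.

The state in which all neurons are free is one such state.

**Step 1: The effect of an epoch.** Growth draws a random map $f$ as in Lemma 1, with $\varepsilon=\varepsilon_\tau\ge n^{-1/2}$. By Lemma 1(a), it has a cycle longer than $n^{0.51}$ with probability $n^{-\omega(1)}$. It has at least $k$ cycles with probability at most $2(\log n)^k/k!$. So with probability $1-o(1)$, every epoch has at most $\log^2n$ cycles, all of length at most $n^{0.51}$.

By Lemma 2, Hebbian plasticity turns the components of $f$ into rings and open chains. Competition then acts as follows.

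- In the ring of a wide cycle, all neurons of a block keep the same $d$ sources. The unchosen neurons have no output and are removed. A ring of width $d$ remains.
- In any other new ring, and in any chain, the neurons of some block have fewer than $d$ inputs. In a chain this includes the root. Their removal deprives the next block of its inputs, and the whole component dissolves.
- A damaged mature ring has a neuron with fewer than $d$ inputs. Its removal leaves the entire next block with fewer than $d$ inputs, so this ring dissolves in the first epoch.
- Intact mature rings are unchanged.

The $n$ repetitions suffice, since each one removes a new neuron until the process is stable.

By Lemma 3, the veto removes a whole new ring if its length shares a factor with a mature length, and otherwise leaves it untouched. A union bound over the epochs shows that, with probability $1-o(1)$, the rule agrees throughout with the following *ideal process*:

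> In each epoch, draw $f$. Every wide cycle whose length is coprime to all lengths already present yields a mature ring of that length and of width $d$.

From now on we study the ideal process. It never loses an intact ring, so $\mathrm{Miss}$ is nonincreasing and $\mathrm{Extra}$ is nondecreasing.

**Step 2: Few neurons are wasted.** Fix $\delta\in(0,\frac1{10})$ and put

$$E=\Big\lfloor\frac{4(1-\delta)^2N}{\log N}\Big\rfloor\le N,\qquad\text{so that}\qquad\varepsilon_E\,m=\frac{\log N}{2(1-\delta)}+o(1).$$

During epochs $1,\dots,E$, three kinds of rings can increase $\mathrm{Extra}$.

*Rings longer than $m$.* Since $\varepsilon_\tau\ge\varepsilon_E$, Lemma 1(a) bounds their expected total length by

$$2E\sum_{\ell>m}e^{-\varepsilon_E\ell}=O\big(E^{3/2}N^{-1/(2(1-\delta))}\big)=O(N^{1-\delta/2}).$$

*Rings of composite length at most $m$.* Such a length has a prime factor $q\le\sqrt m$. For each $q$, rings of length divisible by $q$ mature in at most one epoch. With probability $1-o(1)$, their total length is therefore at most $\sqrt m\cdot\log^2n\cdot m=o(N)$.

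*Repeated prime lengths.* A length that is already present is rejected, so a new repetition requires two equal cycles in one epoch. By Lemma 1(a), the expected total length of these repetitions is at most

$$E\sum_{q\le m}q\cdot\frac2{q^2}=O\Big(\frac{N\log\log N}{\log N}\Big).$$

By Markov's inequality, with probability $1-o(1)$ we have $\mathrm{Extra}=o(N)$ up to the end of epoch $E$.

**Step 3: Few primes are missed.** Call the epochs with $(1-\delta)E\le\tau\le E$ the *window*. In the window, $\varepsilon_\tau\le n^{-0.47}$ because $N\ge n^{0.95}$. Let $q$ be a prime in $[\delta m,(1-2\delta)m]$. Then $q\ge n^{0.46}$ and

$$\varepsilon_\tau q\le\frac{1-2\delta}{2(1-\delta)^{3/2}}\log N+o(1)\le\Big(\frac12-\frac\delta4\Big)\log N+o(1).$$

Suppose that an epoch of the window starts with at least $\delta n$ free neurons. By Lemma 1(b), conditionally on the past, it has a wide cycle of length $q$ with probability at least $N^{-1+\delta/4-o(1)}$. The window contains $N^{1-o(1)}$ epochs. So the probability that all of them start with at least $\delta n$ free neurons, and none has such a cycle, is at most $\exp(-N^{\delta/4-o(1)})$.

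After a union bound over $q$, one of two cases holds with probability $1-o(1)$.

*Case 1: some epoch of the window starts with fewer than $\delta n$ free neurons.* At that time $L>(1-\delta)N$. By (8) and Step 2, $\mathrm{Miss}\le\delta N+o(N)$.

*Case 2: every prime in $[\delta m,(1-2\delta)m]$ is the length of a wide cycle in the window.* Each such prime is accepted or divides a length already present. After epoch $E$, those outside $Q$ therefore divide composite ring lengths. The distinct prime factors of an integer sum to at most that integer, so these primes sum to at most $\mathrm{Extra}=o(N)$. By (2),

$$\mathrm{Miss}\le\big(\delta^2+1-(1-2\delta)^2\big)N+o(N)\le4\delta N+o(N).$$

Since $\delta$ is arbitrary and $\mathrm{Miss}$ never increases, with probability $1-o(1)$ we have $\mathrm{Miss}=o(N)$ after epoch $n$. In (8), both $N-L$ and $\mathrm{Extra}$ are nonnegative. So at the end

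$$L=(1-o(1))N,\qquad \mathrm{Extra}=o(N). \tag{9}$$

**Step 4: Prime lengths (proof of item 1).** Fix $\alpha>0$. The number of missing primes above $\alpha m$ is at most $\mathrm{Miss}/(\alpha m)=o(N/m)=o(m/\log m)$. The number of primes below $\alpha m$ is $(\alpha+o(1))m/\log m$. Since $\alpha$ is arbitrary, only $o(m/\log m)$ primes up to $m$ are missing. Together with (9), this proves item 1.

**Step 5: Number and period (proof of item 2).** Let $P$ be the least common multiple of the ring lengths. By Step 4,

$$\log P\ge\sum_{q\in Q}\log q=(1-o(1))m.$$

Landau's theorem gives $\log P\le(1+o(1))m$.

A state that is constant on blocks assigns a binary string to each ring, and one update rotates every string. For $\ell\ge2$, at least $2^{\ell-1}$ strings have $\ell$ distinct rotations. This is immediate for $\ell=2,3$. For $\ell\ge4$, the other strings number at most $\sum_{1\le k\le\ell/2}2^k\le2^{\ell-1}$.

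With $z$ rings, there are thus at least $2^{L-z}/P$ limit cycles of period exactly $P$. Since $z\le m+\mathrm{Extra}=o(N)$, this number is $2^{(1-o(1))N}$. A single flipped neuron is corrected in one step, so these cycles are attractors.

**Step 6: Robustness (proof of item 3).** States on a limit cycle are constant on blocks. The noise changes the majority of some block with probability at most $Ne^{-dI(p)}\le1/d$. Otherwise the next state is the unperturbed one. This proves Theorem 1.

**Step 7: Regrowth.** By (9), the learned network has $\mathrm{Extra}=o(N)$, and discarding rings cannot increase this quantity. After any deletion of synapses, the state therefore has the three properties listed at the start. Applying Steps 1–6 again proves Theorem 3. ∎

### C.2 Proof of Theorem 2

**Item 1.** By Lemma 4, $\mathcal H(W)_{ij}=1$ exactly when (6) holds. In a block-cyclic network, two neurons share an input only if they lie in the same block. Then (6) reduces to $j\in\mathrm{In}(i)$, and the network is Hebb-stable.

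Conversely, let $W$ be Hebb-stable. Define blocks as the classes of the equivalence relation generated by sharing an input. By (6), two neurons that share an input have the same outputs. So all neurons of a block $B$ have the same set of outputs. If this set is nonempty, its members share an input, and hence lie in a single block $\varphi(B)$.

Every neuron has an input, so the partial map $\varphi$ is onto. As there are finitely many blocks, $\varphi$ is a permutation. A neuron of $\varphi(B)$ can have inputs only in $B$. It has at least one, and therefore has all of $B$. So $W$ is block-cyclic.

Finally, $\mathcal H$ never removes a synapse, so its iterates reach a fixed point.

**Item 2.** Since no tie occurs on a limit cycle, all its states are constant on blocks. Suppose that some limit cycle is $p$-robust. If the noise flips a strict majority of a block, the wrong sign travels around that ring forever, and the trajectory is never rejoined.

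For a block of size $s$ and $k=\lfloor s/2\rfloor+1$, this happens with probability at least

$$\binom sk p^k(1-p)^{s-k}\ \ge\ \frac{2^s}{2(s+1)}\cdot p\,\big(p(1-p)\big)^{s/2}=\frac{p\,e^{-Is}}{2(s+1)} .$$

Fix $\delta\in(0,1)$. For $s\le(1-\delta)(\log n)/I$, this probability is at least $n^{-1+\delta-o(1)}$. The events are independent across blocks, so robustness allows at most $n^{1-\delta+o(1)}$ such blocks. There are at most $In/((1-\delta)\log n)$ larger blocks.

Since $\delta$ is arbitrary, the number of blocks is at most $N_*=(I+o(1))n/\log n$. Hence there are at most $2^{N_*}$ limit cycles. Each period divides the least common multiple of the ring lengths. By Landau's theorem, its logarithm is at most

$$(1+o(1))\sqrt{N_*\log N_*}=(1+o(1))\sqrt{In}.$$

**Item 3.** The stated $d$ and $p_0$ satisfy (1), and $N=(I+o(1))n/\log n$. Apply Theorem 1 and item 1. ∎

### C.3 Proof of Corollary 1

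For a uniformly random map on $n$ points, two facts hold with probability $1-o(1)$. The cycle lengths have sum $L=n^{1/2+o(1)}$ [Harris, 1960]. Their least common multiple is $P=\exp((\frac18+o(1))\log^2n)$ [Harris, 1973]. Both facts survive conditioning on the absence of fixed points, an event whose probability tends to $1/e$.

By Lemma 1(a) with $\varepsilon=0$, there are $z\le\log^2n$ cycles with probability $1-o(1)$. By Lemma 2, the Hebbian rounds produce a block-cyclic network whose ring lengths are these cycle lengths. The count in Step 5 of Appendix C.1 gives at least $2^{L-z}/P$ limit cycles of period $P$. ∎
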